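\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\bfc}{{\boldsymbol c}}
\newcommand{\bfp}{{\boldsymbol p}}
\newcommand{\bfq}{{\boldsymbol q}}
\newcommand{\bft}{{\boldsymbol t}}
\newcommand{\bfu}{{\boldsymbol u}}
\newcommand{\bfv}{{\boldsymbol v}}
\newcommand{\bfw}{{\boldsymbol w}}
\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfy}{{\boldsymbol y}}
\newcommand{\bfz}{{\boldsymbol z}}
\newcommand{\bal}{{\boldsymbol\alpha}}
\newcommand{\emb}{\mathsf{Emb}}
\newcommand{\yrun}{\bfy^{\mathrm{run}}}
\newcommand{\yalt}{\bfy^{\mathrm{alt}}}

\begin{document}
\title{\textbf{On the Optimal Decoder of the Binary 2-Deletion Channel:\\ A Correction and a Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
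\maketitle

\begin{abstract}
This paper considers a uniformly random binary word of length $n$ that loses two symbols at uniformly random positions. The decoder may return a word of any length, and its goal is to minimize the expected Levenshtein distance to the transmitted word. Sabary, Bar-Lev, Gershon, Yucovich, and Yaakobi stated that an optimal decoder either returns the channel output or prolongs its longest run by one symbol, according to an explicit inequality. We show that this statement needs two corrections. A third output, which prolongs the longest alternating segment by two symbols, must be allowed, and a lower-order term of the inequality must be changed. We give a short, self-contained proof of the corrected characterization, for every $n\ge3$ and every channel output. The proof applies the triangle inequality to the four words that differ only in the values of the two deleted symbols.
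\end{abstract}

\section{Introduction}\label{sec:intro}

Deletions occur in DNA-based storage and in systems that lose synchronization. Codes that correct them go back to Levenshtein~\cite{L66}; see~\cite{M09} for a survey of deletion channels. When the data is not protected by such a code, exact recovery is usually impossible, and one asks instead for a good estimate of the transmitted word; see e.g.~\cite{SDDF20}.

A basic model for this question is the \emph{$k$-deletion channel}, which removes a uniformly random set of $k$ positions. The distribution of its input given its output was studied by Atashpendar \textit{et al.}~\cite{A18}. For $k=2$, Singhvi \textit{et al.}~\cite{SSBY25} and Ma and Zhang~\cite{MZ26} described this distribution through runs and alternating segments in order to find the extremal values of its entropy.

The work closest to ours is that of Sabary \textit{et al.}~\cite{S22}, with its conference version~\cite{BGSY21}. They introduced the \emph{ML$^*$ decoder}, which minimizes the expected normalized Levenshtein distance, and studied it when the code consists of all binary words of length $n$. For $k=1$ they proved that the \emph{lazy decoder}, which returns the channel output $\bfy$, is optimal. Their main theorem on the $k$-deletion channel~\cite[Section~V]{S22} concerns $k=2$. It states that if $\bfy$ has $r$ runs, the longest of length $\ell$, then it is optimal to return $\bfy$ when
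\begin{equation}\label{eq:old}
2n^2-4n\ell-6n+\ell^2+3\ell+r+1\ge0,
\end{equation}
and otherwise to prolong the first longest run by one symbol. The argument compares decoders of each output length through a long analysis of the supersequences of $\bfy$ and their embedding numbers. The second part of~\cite{S22}, on two independent deletion channels, is a separate problem that we do not treat.

The theorem for $k=2$ cannot be proved as stated, since it fails for every $n\ge5$ (Example~\ref{ex:alt}). We prove a corrected theorem in the same generality. For every $n\ge3$ and every $\bfy$, one of three explicit words is optimal among all binary words: $\bfy$ itself, $\bfy$ with its longest run prolonged by one symbol, and $\bfy$ with its longest alternating segment prolonged by two symbols. The first two are compared by~\eqref{eq:old} with the term $r+1$ replaced. The third is needed only when fewer than $\sqrt{2n}$ symbols lie outside that segment. We evaluate it by an explicit count that takes $O(n^2)$ operations, rather than by a closed formula. Two conclusions of~\cite{S22} remain valid: the lazy decoder is optimal for almost all outputs, and prolonging a run pays off from length roughly $(2-\sqrt2)n$.

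The proof is short because it sums over the deleted positions instead of over distinct supersequences. Once the positions are fixed, only four transmitted words are possible, and the triangle inequality shows that very few words do better than $\bfy$ on these four. This one step disposes of all outputs that are not supersequences of $\bfy$ and of all lengths other than $n-1,n,n+1$. One count for each of these lengths completes the proof.

The paper proceeds as follows. Section~\ref{sec:defs} gives the definitions and one standard lemma. Section~\ref{sec:one} illustrates the method on the 1-deletion channel. Section~\ref{sec:two} presents the counterexamples and derives the ML$^*$ decoder of the 2-deletion channel in Theorem~\ref{th:main}. Section~\ref{sec:conc} lists open problems.

\section{Definitions and Preliminaries}\label{sec:defs}

All words are over $\Sigma_2=\{0,1\}$, and $\bar\sigma=1-\sigma$. A \emph{run} is a maximal substring of equal symbols, and an \emph{alternating segment} is a maximal substring in which adjacent symbols differ. The runs partition a word, and so do the alternating segments. A word $\bfy$ has $|\bfy|+1$ \emph{gaps} where a symbol can be inserted, including its two ends. We say that $\bfc$ \emph{contains} $\bfy$ if $\bfy$ is a subsequence of $\bfc$. The \emph{embedding number} $\emb(\bfc;\bfy)$ counts the sets of positions whose deletion turns $\bfc$ into $\bfy$.

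The \emph{Levenshtein distance} $d(\bfx,\bfc)$ is the least number of insertions and deletions that turn $\bfx$ into $\bfc$. It equals $|\bfx|+|\bfc|$ minus twice the length of a longest common subsequence, so it has the parity of $|\bfx|+|\bfc|$.

The transmitted word $\bfc$ is always uniform in $\Sigma_2^n$. The $k$-deletion channel turns it into $\bfy\in\Sigma_2^{n-k}$ with probability $\emb(\bfc;\bfy)/\binom nk$.

\begin{definition}\textbf{\emph{The ML$^*$ decoder~\cite{S22}.}}
A decoder $\mathcal D:\Sigma_2^{n-k}\to\Sigma_2^*$ is an \emph{ML$^*$ decoder} if it minimizes the expectation of $d(\mathcal D(\bfy),\bfc)/n$. Equivalently, for every $\bfy$ the word $\bfx=\mathcal D(\bfy)$ minimizes
$$F_\bfy(\bfx)\triangleq\sum_{\bfc\in\Sigma_2^n}\emb(\bfc;\bfy)\,d(\bfx,\bfc).$$
\end{definition}

Two distinct words of equal length can be written uniquely as $PAQ$ and $PBQ$, where $A$ and $B$ differ both in their first symbols and in their last symbols. We call $A$ and $B$ their \emph{windows}. The next lemma is standard; see e.g.\ the proof of~\cite[Proposition~9]{CKNY20}. We include its proof.

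\begin{lemma}\label{lem:window}
Let $\bfc=PAQ$ and $\bfc'=PBQ$ have windows $A$ and $B$, and suppose that $d(\bfz,\bfc)=d(\bfz,\bfc')=1$. Then $\bfz=PZQ$, where
\begin{enumerate}
\item if $\bfz$ is shorter than $\bfc$, then $Z$ is a prefix of one window and a suffix of the other;
\item if $\bfz$ is longer than $\bfc$, then one window is a prefix of $Z$ and the other is a suffix of $Z$.
\end{enumerate}
In particular, $d(\bfc,\bfc')=2$ if and only if deleting the first symbol of one window and the last symbol of the other gives the same word.
\end{lemma}
\begin{IEEEproof}
Suppose that $\bfz$ is obtained by deleting position $i$ of $\bfc$ and also by deleting position $j$ of $\bfc'$. Choose $|j-i|$ minimal, and say $i\le j$. The words $\bfc,\bfc'$ agree outside positions $i,\dots,j$. If $i<j$, minimality gives $c_i\ne c_{i+1}=c'_i$ and $c'_j\ne c'_{j-1}=c_j$. So the windows occupy exactly these positions, as they also do when $i=j$.

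Suppose next that $\bfc$ and $\bfc'$ are obtained by deleting positions $i$ and $j$ of $\bfz$, respectively. Choose $|j-i|$ minimal, and say $i<j$. The words agree outside positions $i,\dots,j-1$, and minimality gives $c_i=z_{i+1}\ne z_i=c'_i$ and $c_{j-1}=z_j\ne z_{j-1}=c'_{j-1}$. Hence $Z=z_i\cdots z_j$ is as claimed.
\end{IEEEproof}

\section{The $1$-Deletion Channel}\label{sec:one}

The method is easiest to see on the following result of~\cite{BGSY21,S22}. As in the usual lower bound for the median of points in a metric space, we pair the possible transmitted words and apply the triangle inequality to each pair.

\begin{theorem}
The lazy decoder is an ML$^*$ decoder of the binary $1$-deletion channel.
\end{theorem}
\begin{IEEEproof}
The number $\emb(\bfc;\bfy)$ counts the choices of a gap of $\bfy$ and a symbol whose insertion yields $\bfc$. Since $d(\bfu0\bfw,\bfu1\bfw)=2$,
$$F_\bfy(\bfx)=\sum_{\bfy=\bfu\bfw}\big(d(\bfx,\bfu0\bfw)+d(\bfx,\bfu1\bfw)\big)\ge2n=F_\bfy(\bfy).$$
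\end{IEEEproof}

\section{The $2$-Deletion Channel}\label{sec:two}

In this section $n\ge3$ and $\bfy\in\Sigma_2^{n-2}$ are fixed. A \emph{split} is a factorization $\bfy=\bfu\bfv\bfw$ into possibly empty words, that is, a choice of two gaps of $\bfy$ that may coincide. There are $\binom n2$ splits. A \emph{pattern} is a split together with two symbols $a,b$, and it \emph{yields} the word
$$\bfc_{ab}\triangleq\bfu\,a\,\bfv\,b\,\bfw.$$
It is \emph{mixed} if $a\ne b$. Exactly $\emb(\bfc;\bfy)$ of the $4\binom n2$ patterns yield a given word $\bfc$; cf.~\cite{A18}.

\begin{definition}\textbf{\emph{The gain.}}
The \emph{gain} of a word $\bfx$ over the lazy decoder is
\begin{equation}\label{eq:gain}
G(\bfx)\triangleq\frac{F_\bfy(\bfy)-F_\bfy(\bfx)}2=\frac12\sum_{\text{splits}}\ \sum_{a,b\in\Sigma_2}\big(2-d(\bfx,\bfc_{ab})\big).
\end{equation}
\end{definition}
Thus $G(\bfy)=0$, and an ML$^*$ decoder is one that always returns a word of maximum gain.

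\subsection{Two Counterexamples}

The first example shows that a third kind of output is needed.

\begin{example}\label{ex:alt}
Let $n\ge5$, and let $\bfy$ and $\bfx$ be the prefixes of $0101\cdots$ of lengths $n-2$ and $n$. The left side of~\eqref{eq:old} is $2n^2-9n+3>0$, so the rule of~\cite{S22} returns $\bfy$. However, at every gap of $\bfy$, inserting one of $01$ and $10$ gives $\bfx$. Hence $\bfx$ contains every word obtained from $\bfy$ by one insertion. Every possible transmitted word is therefore within distance $2$ of $\bfx$, and one of them is $\bfx$ itself, so $G(\bfx)>0$. For $\bfy=010$, the output $01010$ has expected distance $1.8$, while $\bfy$ has expected distance $2$.
\end{example}

This is an extreme case of the intersections of insertion and deletion balls studied in~\cite{BSGY21}. It is missed in Case~4 of the lemma of~\cite{S22} that excludes outputs of length $n$. The second example shows that~\eqref{eq:old} does not always choose correctly between the original two outputs.

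\begin{example}\label{ex:run}
Let $n=8$ and $\bfy=000111$. The left side of~\eqref{eq:old} is $5$, so the rule again returns $\bfy$. Nine words of length $8$ contain $\bfx=0000111$. The embedding number of $\bfy$ is $16$ in $00001111$, $10$ in $00000111$, $7$ in $00010111$, and $4$ in each of the other six. So $57$ of the $112$ patterns yield a word at distance $1$ from $\bfx$, and the other $55$ yield a word at distance $3$. Hence $G(\bfx)=1$.
\end{example}

\subsection{The Words of Positive Gain}

The following lemma is the main step of the proof.

\begin{lemma}\label{lem:key}
If $G(\bfx)>0$, then some split satisfies
\begin{equation}\label{eq:close}
d(\bfx,\bfc_{01})+d(\bfx,\bfc_{10})<4.
\end{equation}
Whenever a word $\bfx$ and a split $\bfy=\bfu\bfv\bfw$ satisfy~\eqref{eq:close}, there are a symbol $\sigma$ and an integer $j\ge0$ such that $\bfv=\sigma^j$ and
$$\bfx=\bfu Z\bfw,\qquad Z\in\{\sigma^{j+1},\ \ \bar\sigma\sigma^{j+1},\ \ \sigma^{j+1}\bar\sigma,\ \ \bar\sigma\sigma^{j+1}\bar\sigma\}.$$
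\end{lemma}
\begin{IEEEproof}
The word $\bfc_{00}$ has two more zeros and two fewer ones than $\bfc_{11}$. Hence every split satisfies $d(\bfx,\bfc_{00})+d(\bfx,\bfc_{11})\ge d(\bfc_{00},\bfc_{11})\ge4$, and the first claim follows from~\eqref{eq:gain}.

The left side of~\eqref{eq:close} is even and is at least $d(\bfc_{01},\bfc_{10})\ge2$, so both quantities equal $2$. The windows of $\bfc_{01}$ and $\bfc_{10}$ are $0\bfv1$ and $1\bfv0$. By Lemma~\ref{lem:window}, $\bfv1=1\bfv$ or $\bfv0=0\bfv$, so $\bfv$ is constant. If $\bfx\in\{\bfc_{01},\bfc_{10}\}$, we get the second or third form. Otherwise $\bfx$ is at distance $1$ from both words, and Lemma~\ref{lem:window} gives $Z=\bfv\sigma=\sigma\bfv$ or $Z=\bar\sigma\bfv\sigma\bar\sigma=\bar\sigma\sigma\bfv\bar\sigma$ for some $\sigma$. These are the first and fourth forms.
\end{IEEEproof}

A word of positive gain thus has length $n-1$, $n$, or $n+1$, and we treat these lengths in turn.

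For a word $\bfq$, let $\lambda(\bfq)$ be the number of its nonempty prefixes in which all runs except possibly the last have length one. For example, $\lambda(101100)=4$. The same quantity appears in the enumeration of~\cite[Section~3.1]{MZ26}. The reversal of $\bfp$ is denoted by $\bfp^R$.

\begin{lemma}\label{lem:run}
Let $\bfy=\bfp\sigma^\ell\bfq$ and $\bfx=\bfp\sigma^{\ell+1}\bfq$, where $\bfp$ does not end with $\sigma$ and $\bfq$ does not begin with $\sigma$. Put $m=|\bfp|+|\bfq|$ and $e=\lambda(\bfp^R)+\lambda(\bfq)$, so that $0\le e\le m$. If $\ell=0$ then $G(\bfx)\le0$, and if $\ell\ge1$ then
\begin{equation}\label{eq:run}
G(\bfx)=\binom n2-nm-\binom{m+1}2+e.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Assume that $\sigma=0$, and let $W$ be the number of patterns that yield a word containing $\bfx$. These words are at distance $1$ from $\bfx$ and the other yielded words are at distance $3$, so $G(\bfx)=W-2\binom n2$.

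No word $\bfc_{11}$ contains $\bfx$, as it has too few zeros. The ones of a word divide it into possibly empty \emph{blocks} of zeros, and between words with equally many ones, containment is decided block by block. So $\bfc_{00}$ contains $\bfx$ exactly when a zero is inserted into the block $0^\ell$. This block has $\ell+1$ gaps and there are $m$ other gaps, so these patterns contribute $\binom n2-\binom{m+1}2$ to $W$.

If $\ell=0$, this contribution is $n-1$. By Lemma~\ref{lem:key}, both mixed patterns of a split contribute only if $\bfv=0^j$ and $\bfx=\bfu0^{j+1}\bfw$. Comparing blocks gives $j=0$ and $\bfu=\bfp$, so there is only one such split. Hence $W\le n+\binom n2\le2\binom n2$.

Now let $\ell\ge1$. A mixed pattern is specified by a gap of $\bfy$ for the $0$, and then one of $n$ positions for the $1$. All $n(\ell+1)$ mixed patterns whose $0$ is in the block contribute. We claim that exactly $\lambda(\bfq)$ of those whose $0$ is to the right of the block contribute.

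Let such a pattern yield a word $\bfc$ that contains $\bfx$, and let $\bfx'$ be $\bfy$ with only the $0$ inserted. After their common prefix $\bfp0^\ell$, the word $\bfx$ continues with $0$ and $\bfx'$ continues with $1$. By Lemma~\ref{lem:window}, $\bfc$ is obtained by inserting, right after this prefix, a $1$ into $\bfx$ or a $0$ into $\bfx'$. Counting ones excludes the latter, so $\bfc=\bfp0^\ell10\bfq$, a word that does contain $\bfx$. The $1$ of the pattern is inserted after all of $\bfp0^\ell$, since otherwise position $|\bfp|+\ell+1$ of $\bfc$ would hold the last zero of the block. We therefore have to count the solutions of
$$10\,\bft\bfv=\bft\,a\,\bfv\,b,\qquad a\ne b,\qquad \bft\bfv\text{ a nonempty prefix of }\bfq.$$
The equation holds if and only if $10\bft=\bft ab$ and $b\bfv=\bfv b$. This says that $\bft ab$ is a prefix of $1010\cdots$ and that $\bfv$ consists of copies of $b$. As $\bfq$ begins with $1$, the word $\bft$ is nonempty, and $b$ is its last symbol. So each prefix counted by $\lambda(\bfq)$ gives exactly one solution, and other prefixes give none. This proves the claim.

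By symmetry, the mixed patterns whose $0$ is to the left of the block contribute $\lambda(\bfp^R)$. Thus $W=\binom n2-\binom{m+1}2+n(\ell+1)+e$, and~\eqref{eq:run} follows from $\ell+1=n-1-m$.
\end{IEEEproof}

By Lemma~\ref{lem:key}, a word $\bfx$ of length $n$ and positive gain is obtained by inserting $01$ or $10$ at one gap of $\bfy$. For any $\bfx$ obtained in this way, let $\bal^+$ be the alternating segment of $\bfx$ that includes the inserted pair, and write
\begin{equation}\label{eq:seg}
\bfx=\bfp\,\bal^+\bfq,\qquad\bfy=\bfp\,\bal\,\bfq,\qquad s=|\bal|,\qquad\mu=|\bfp|+|\bfq|=n-2-s.
\end{equation}
Deleting any two adjacent symbols of $\bal^+$ gives $\bal$. If $s\ge1$, then $\bal$ is an alternating segment of $\bfy$. Call the $s+1$ gaps inside or at the ends of $\bal$ \emph{inner}, and the other $\mu$ gaps \emph{outer}. Let $N(\bfx)$ be the number of patterns that use only outer gaps and yield a word at distance $4$ from $\bfx$.

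\begin{lemma}\label{lem:alt}
In the setting of~\eqref{eq:seg}, $G(\bfx)=\emb(\bfx;\bfy)-N(\bfx)$. If $s\ge1$ then
\begin{equation}\label{eq:alt}
s+1-4\binom{\mu+1}2\le G(\bfx)\le n-1-\binom{\mu+1}2=s+1-\binom\mu2,
\end{equation}
and if $s=0$ then $G(\bfx)\le1-\binom{|\bfp|}2-\binom{|\bfq|}2$.
\end{lemma}
\begin{IEEEproof}
Every yielded word is at distance $0$, $2$, or $4$ from $\bfx$. At each inner gap, inserting one of $01$ and $10$ gives $\bfx$. Hence $\emb(\bfx;\bfy)\ge s+1$, and a pattern that uses an inner gap yields a word that shares a subsequence of length $n-1$ with $\bfx$. There are $\binom{\mu+1}2$ splits that use only outer gaps, so the identity and the lower bound follow.

For the upper bounds, note that by the maximality of $\bal^+$, the longest common prefix of $\bfx$ and $\bfy$ is $\bfp\bal$ and their longest common suffix is $\bal\bfq$.

We first bound $\emb(\bfx;\bfy)$. If $\bfu a\bfv b\bfw=\bfx$, then $\bfu$ is a prefix of $\bfp\bal$ and $\bfw$ is a suffix of $\bal\bfq$. Moreover, $\bfv$ does not overlap $\bal$, because $\bfv$ is shifted by one position and $\alpha_i\ne\alpha^+_{i+1}$ for all $i$. If $s\ge1$, it follows that $\bfv$ is empty and located at an inner gap, or is a nonempty suffix of $\bfp$, or is a nonempty prefix of $\bfq$. So $\emb(\bfx;\bfy)\le s+1+\mu=n-1$. If $s=0$, the conditions on $\bfu$ and $\bfw$ give $\emb(\bfx;\bfy)\le(|\bfp|+1)(|\bfq|+1)$.

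Both upper bounds now follow once we show that $N(\bfx)\ge\binom{\mu+1}2$. For each split that uses only outer gaps, we find $a,b$ with $d(\bfx,\bfc_{ab})=4$.

\textbf{Case 1: The gaps are on opposite sides of $\bal$.} Then $\bfv=\bfp'\bal\bfq'$ with $\bfp',\bfq'$ nonempty. Let $a$ differ from the first symbol of $\bfv$, and let $b$ differ from its last symbol. The windows of $\bfx$ and $\bfc_{ab}$ are $\bfp'\bal^+\bfq'$ and $a\bfv b$. By Lemma~\ref{lem:window}, distance $2$ would make $\bfv$ a prefix or a suffix of $\bfp'\bal^+\bfq'$. Then $\bfx$ and $\bfy$ would have a common prefix longer than $\bfp\bal$ or a common suffix longer than $\bal\bfq$, a contradiction.

\textbf{Case 2: The gaps are on the same side of $\bal$.} By reversal and complementation, assume that they are on the right and that $\bfq$ begins with $0$. Then $\bal^+=\bal10$ and $\bfq=\bft\bfv\bfw$ with $\bft$ nonempty. Let $a=1$, and let $b$ differ from the last symbol of $\bft\bfv$. The windows are $10\bft\bfv$ and $\bft1\bfv b$. By Lemma~\ref{lem:window}, distance $2$ would give
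$$0\,\bft\bfv=\bft1\bfv\qquad\text{or}\qquad010\,\bft\bfv=\bft1\bfv\,b\,\bar b.$$
In each equation the right side has more ones than the left side, a contradiction.
\end{IEEEproof}

Call $\bfy$ \emph{nearly constant} if at most one of its symbols lies outside a longest run.

\begin{lemma}\label{lem:long}
If $|\bfx|=n+1$ and $G(\bfx)>0$, then $G(\bfx)\le1$ and $\bfy$ is nearly constant.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:key} and complementation, assume that $\bfy$ has $h$ zeros and $\bfx$ has $h+1$ zeros. Let $W$ be the number of patterns that yield a subsequence of $\bfx$. The other patterns yield words at distance at least $3$, so $G(\bfx)\le W-2\binom n2$.

No word $\bfc_{00}$ is contained in $\bfx$. The word $\bfc_{11}$ takes $\binom{h+2}2$ distinct values, one for each way to distribute two ones among the $h+1$ blocks of ones. At most $h+1$ of these values arise by deleting a zero of $\bfx$, so these patterns contribute at most $\binom n2-\binom{h+1}2$. By Lemma~\ref{lem:key}, both mixed patterns of a split contribute only if $\bfv=0^j$ and $\bfx=\bfu10^{j+1}1\bfw$. Such a split is determined by a run of zeros of $\bfx$, so the mixed patterns contribute at most $\binom n2+h+1$. Hence
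$$G(\bfx)\le h+1-\binom{h+1}2,$$
which forces $h\le1$ and $G(\bfx)\le1$. If $\bfy$ is not nearly constant, then $\bfy=1^i01^{i'}$ with $i,i'\ge1$. In that case each value of $\bfc_{11}$ comes from at least three splits, and the same count gives $G(\bfx)\le2-3<0$.
\end{IEEEproof}

\subsection{The ML$^*$ Decoder}

Let $\yrun$ be $\bfy$ with its first longest run prolonged by one symbol, and let $\ell,m,e$ be its parameters from Lemma~\ref{lem:run}. This is the output of the embedding number decoder of length $n-1$ in~\cite{S22}. Let $\yalt$ be $\bfy$ with its first longest alternating segment prolonged by two symbols, and let $s,\mu$ be its parameters from~\eqref{eq:seg}.

\begin{theorem}\label{th:main}
Let $n\ge3$ and let the code be $\Sigma_2^n$. An ML$^*$ decoder of the $2$-deletion channel is obtained by returning, for each $\bfy$, a word of largest gain among $\bfy$, $\yrun$, and $\yalt$. These gains are
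$$G(\bfy)=0,\qquad G(\yrun)=\binom n2-nm-\binom{m+1}2+e,\qquad G(\yalt)=\emb(\yalt;\bfy)-N(\yalt).$$
In particular, if $\binom{\mu+1}2\ge n-1$, then it is optimal to return $\bfy$ when
\begin{equation}\label{eq:new}
2n^2-4n\ell-6n+\ell^2+3\ell+2-2e\ge0,
\end{equation}
and to return $\yrun$ otherwise.
\end{theorem}
\begin{IEEEproof}
The gains are given by Lemmas~\ref{lem:run} and~\ref{lem:alt}. Let $G(\bfx)>0$. We show that $G(\bfx)\le\max\{G(\yrun),G(\yalt)\}$. If $\bfy$ is nearly constant, then either $m=0$, or $m=e=1$ and $n\ge4$, so~\eqref{eq:run} gives $G(\yrun)\ge2$. We are therefore done whenever $G(\bfx)\le1$ and $\bfy$ is nearly constant. By Lemma~\ref{lem:long} this covers $|\bfx|=n+1$, and by Lemma~\ref{lem:key} two cases remain. In them, the parameters refer to $\bfx$.

\textbf{Case 1: $\bfx$ is as in Lemma~\ref{lem:run}.} Then $\ell\ge1$ and $0<G(\bfx)\le\binom n2-nm$. Hence $2m\le n-2=\ell+m$, and the prolonged run covers at least half of $\bfy$. So $\bfx=\yrun$, unless $\bfy$ consists of two runs of equal length. In that case~\eqref{eq:run} gives the same gain for both runs.

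\textbf{Case 2: $\bfx$ is as in Lemma~\ref{lem:alt}.} If $s=0$, then $G(\bfx)\le1$ and $|\bfp|,|\bfq|\le1$, so $\bfy$ is nearly constant. If $s\ge1$, then $s\ge\binom\mu2$ by~\eqref{eq:alt}, so either $(s,\mu)=(1,2)$ or $s\ge\mu$. In the former case $G(\bfx)\le1$, and $\bfy$ is a non-alternating word of length $3$, hence nearly constant. In the latter case $\bal$ covers at least half of $\bfy$. So $\bfx=\yalt$, unless $\bfy$ consists of two alternating segments of equal length. Such a $\bfy$ is a palindrome, and its two prolongations are reversals of each other and have the same gain.

Finally, if $\binom{\mu+1}2\ge n-1$ then $G(\yalt)\le0$ by~\eqref{eq:alt}. Substituting $m=n-2-\ell$ shows that the left side of~\eqref{eq:new} is $-2G(\yrun)$.
\end{IEEEproof}

The decoder is efficient. The parameters $\ell,e,\mu$ are found in $O(n)$ operations, and they suffice unless $\binom{\mu+1}2<n-1$. In that case $N(\yalt)$ is found by testing fewer than $4n$ patterns, each in $O(n)$ operations by Lemma~\ref{lem:window}. The value $\emb(\yalt;\bfy)$ is found by testing the $n-1$ splits listed in the proof of Lemma~\ref{lem:alt}.

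We end by comparing Theorem~\ref{th:main} with the conclusions of~\cite{S22}.

\begin{corollary}
In the setting of Theorem~\ref{th:main}, the following hold.
\begin{enumerate}
\item The lazy output is optimal for all but a fraction of at most $8n2^{-n/2}$ of the words $\bfy$.
\item The lazy output is not optimal if $\mu(2\mu+3)<n-1$.
\item The sign of $G(\yrun)$ changes at $\ell=(2-\sqrt2)n+O(1)$. For each $n$, the tests~\eqref{eq:old} and~\eqref{eq:new} can disagree for at most one value of $\ell$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
By the proof of Theorem~\ref{th:main}, a positive gain requires a run or an alternating segment that covers at least half of $\bfy$. A union bound over its starting position shows that each of these two events has probability at most $n2^{2-n/2}$. This proves the first claim. The second is the lower bound in~\eqref{eq:alt}.

For the third, $2G(\yrun)=n^2-2nm-m^2+O(n)$, which changes sign at $m=(\sqrt2-1)n+O(1)$. Put $\Phi=2n^2-4n\ell-6n+\ell^2+3\ell$. Since $r\le m+1$ and $0\le e\le m$, the tests can disagree only if $-3m-2\le\Phi-2m<0$. Increasing $m$ by one increases $\Phi-2m$ by $2n+2m>3m+2$, so this holds for at most one $m$.
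\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

We determined an ML$^*$ decoder of the binary 2-deletion channel with uniform input for every $n\ge3$, correcting the characterization in~\cite{S22}. Grouping the possible transmitted words by the deleted positions reduces the problem to the triangle inequality and three counts. The following problems are not addressed here.
\begin{enumerate}
\item Find a closed formula for $G(\yalt)$ when $\binom{\mu+1}2<n-1$.
\item Determine the ML$^*$ decoder for three or more deletions.
\item Extend the method to larger alphabets and to codes other than the entire space.
\end{enumerate}

\begin{thebibliography}{10}

\bibitem{L66}
V.~I. Levenshtein, ``Binary codes capable of correcting deletions, insertions, and reversals,'' \emph{Soviet Physics Doklady}, vol.~10, no.~8, pp.~707--710, 1966.

\bibitem{M09}
M.~Mitzenmacher, ``A survey of results for deletion channels and related synchronization channels,'' \emph{Probability Surveys}, vol.~6, pp.~1--33, 2009.

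\bibitem{SDDF20}
S.~R. Srinivasavaradhan, M.~Du, S.~Diggavi, and C.~Fragouli, ``Algorithms for reconstruction over single and multiple deletion channels,'' arXiv:2005.14388, 2020.

\bibitem{A18}
A.~Atashpendar, M.~Beunardeau, A.~Connolly, R.~G\'eraud, D.~Mestel, A.~W. Roscoe, and P.~Y.~A. Ryan, ``From clustering supersequences to entropy minimizing subsequences for single and double deletions,'' arXiv:1802.00703, 2018.

\bibitem{SSBY25}
S.~Singhvi, O.~Sabary, D.~Bar-Lev, and E.~Yaakobi, ``Conditional entropies of $k$-deletion/insertion channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~71, no.~9, pp.~6503--6516, 2025.

\bibitem{MZ26}
H.~Ma and W.~Zhang, ``Maximal input entropy for binary two-deletion and two-insertion channels,'' arXiv:2611.01064, 2026.

\bibitem{S22}
O.~Sabary, D.~Bar-Lev, Y.~Gershon, A.~Yucovich, and E.~Yaakobi, ``On the decoding error weight of one or two deletion channels,'' arXiv:2201.02466.

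\bibitem{BGSY21}
D.~Bar-Lev, Y.~Gershon, O.~Sabary, and E.~Yaakobi, ``Decoding for optimal expected normalized distance over the $t$-deletion channel,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2021.

\bibitem{CKNY20}
K.~Cai, H.~M. Kiah, T.~T. Nguyen, and E.~Yaakobi, ``Coding for sequence reconstruction for single edits,'' arXiv:2001.01376, 2020.

\bibitem{BSGY21}
D.~Bar-Lev, O.~Sabary, Y.~Gershon, and E.~Yaakobi, ``The intersection of insertion and deletion balls,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2021.

\end{thebibliography}

\end{document}
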